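# How large can q be? ℓ_q-minimization with a tight frame beyond q = 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Zhang and Zhang proved that ℓ_q-minimization with a tight frame is robust for $q\le 2/3$ when $\delta_{2s}<1/2$, and suggested that this exponent can be increased. Known results reach $q=1$, where exact recovery ends. We show that approximate recovery continues past this point. Let $N$ be the signal dimension, and suppose that $\delta_{ts}\le\delta$ with $\rho=\delta/\sqrt{(t-1)(1-\delta^2)}<1$. For $1<q\le2$, put $\Lambda=(N/s)\rho^{q/(q-1)}$. For fixed $t,\delta$ and $N/s\to\infty$, the worst relative error for noiseless $s$-sparse signals, truncated at 1, is at most $(1+o(1))\Lambda/(1+\Lambda)$, whatever the number of frame vectors. Explicit matrices attain this bound for every $s$ if $t(1-\delta^2)\ge2$, and for $s=1$ if $t=2$ and $\delta\le1/2$. Thus, under $\delta_{2s}\le1/2$, the critical exponent for an error that vanishes uniformly in $s$ is $1+(\log\sqrt3+o(1))/\log(N/s)$. We also give an error bound for noisy data and nonsparse signals.

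**Keywords:** Compressed sensing; Tight frame; ℓ_q-minimization; Restricted isometry property; Critical exponent

## 1 Introduction

Compressed sensing recovers a signal $x\in\mathbb R^N$ from data $y$ with $\|Ax-y\|_2\le\epsilon$, where $A\in\mathbb R^{n\times N}$ has fewer rows than columns. Many signals become sparse only after expansion in a redundant system. The following framework for such signals comes from [3].

**Definition 1** (Tight frame) A matrix $D=(D_1,\dots,D_d)\in\mathbb R^{N\times d}$ is a tight frame if $DD^*=I$. A signal $x$ is $s$-sparse with respect to $D$ if $D^*x$ has at most $s$ nonzero entries.

**Definition 2** (D-RIP) The constant $\delta_j$ of $A$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Dz\|_2^2\le\|ADz\|_2^2\le(1+\delta)\|Dz\|_2^2$$
for all $z$ with at most $j$ nonzero entries.

The signal is estimated by ℓ_q-minimization:
$$\hat x=\arg\min_{z\in\mathbb R^N}\{\|D^*z\|_q:\|Az-y\|_2\le\epsilon\}.\tag{1}$$
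In [12], Li and Lin proved that if $\delta_{2s}<1/2$, then
$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}}\tag{2}$$
for all $q$ below some $q_0$. In [13], Liang, Zhang and Zhang obtained $q_0=2/3$ and gave numerical evidence for $q_0=0.97$.

For $q=1$ and $D=I$, Cai and Zhang [2] found the sharp condition $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$. Zhang and Li [17] extended it to tight frames. The underlying inequality passes to smaller exponents (Remark 6), so $\delta_{2s}\le1/2$ already gives (2) on all of $(0,1]$. Any further increase of $q_0$ must therefore go beyond 1.

For $q>1$, the objective $\|D^*z\|_q^q$ is differentiable and strictly convex. Exponents such as $1+1/\log N$ are a common substitute for $q=1$ [11], and interpolants of least ℓ_q-norm arise as limits of mirror descent [10]. However, (2) fails as it stands. If $D=I$, exact recovery of a coordinate vector forces it to lie in the row space of $A$. The question is how large the resulting bias can be.

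Several earlier works concern this range. Egger and Taylor [6] studied the limit $q\downarrow1$ for a fixed approximation problem, where rates of the form $\gamma^{1/(q-1)}$ occur. Koltchinskii [11] proved oracle inequalities for penalties with $q$ close to 1. Gaussian designs with $q>1$ were analyzed in [5, 16]. Matt and Stöger [14] expressed the bias of other smooth substitutes for the ℓ_1-norm through null space constants. To our knowledge, the worst error of (1) under a restricted isometry condition has not been determined for $q>1$, even when $D=I$.

An example shows how abruptly the error changes. For $N\ge4$, Theorem 10 gives a matrix with $\delta_2\le1/2$ for which, with $D=I$ and $\epsilon=0$, the signal $x=(1,0,\dots,0)^T$ is reconstructed as
$$\hat x=\frac{(1,\ 3^{-1/(2q-2)},\dots,3^{-1/(2q-2)})^T}{1+(N-1)3^{-q/(2q-2)}}.$$
For $N=10^6$, the error is below $10^{-6}$ at $q=1.02$, about $0.39$ at $q=1.04$, and above $0.9$ at $q=1.05$.

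We prove that, at a given ratio $N/s$, this example is asymptotically the worst one among all sparsities, tight frames and matrices with $\delta_{2s}\le1/2$. Under $\delta_{ts}\le\delta$ with $t(1-\delta^2)\ge2$, we find the worst case for each $s$ separately.

Two ingredients are new. The first is a sparse representation lemma that depends on $N$ but not on $d$. Applying Hölder's inequality to the known ℓ_1 estimate would give $d$, which can be arbitrarily large. The second is a family of extremal matrices whose null vectors are spread over all $N$ coordinates. The null vectors in the examples of [2, 4] have $O(s)$ nonzero entries and do not produce the factor $N/s$.

Section 2 contains the lemmas. The theorems are stated in Sect. 3 and proved in Sect. 4, and Sect. 5 concludes the paper.

**Notations:** The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $z_{\max(s)}$ keeps $s$ entries of largest modulus. We write $\mathbf 1_S$ for the indicator vector of $S$. Logarithms are natural. Throughout, $1\le s\le N$ and $k\ge1$ are integers, $t=1+k/s$, and $0<\delta<1$. Unless stated otherwise, $1<q\le2$ and $p=q/(q-1)$. We put
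$$\rho=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}},\qquad \tau=\frac{\sqrt{1+\delta}}{1-\delta},\qquad \theta=\rho\Big(\frac{N+2k}{s}\Big)^{1/p},$$
$$\Lambda=\frac Ns\rho^p,\qquad\Lambda_-=\frac{N-s}{s}\rho^p,\qquad\Lambda_+=\frac{N+2k}{s}\rho^p=\theta^p.$$
Thus $\rho<1$ means $\delta<\sqrt{(t-1)/t}$. The normalized norm $[z]=s^{1/2-1/q}\|z\|_q$ satisfies $[z]\le\|z\|_2$ for $s$-sparse $z$. Finally, $J(z)_i=\operatorname{sgn}(z_i)|z_i|^{q-1}$.

## 2 Some useful lemmas

For a tight frame, $\sum_i\|D_i\|_2^2=N$, and $Q=I-D^*D$ is an orthogonal projection with $\|Qz\|_2^2=\|z\|_2^2-\|Dz\|_2^2$. Define
$$\nu(z)=\Big(\Big(\sum_i\|D_i\|_2|z_i|\Big)^2+\|Qz\|_2^2\Big)^{1/2}.$$
This is a norm on $\mathbb R^d$, and it equals 1 on every coordinate vector $e_i$.

**Lemma 3** *If $z$ is supported on $B$, then*
$$\nu(z)\le\Big(1+\sum_{i\in B}\|D_i\|_2^2\Big)^{1/p}\|z\|_q.$$

*Proof* Choose signs $\varepsilon_i$ with $\varepsilon_iz_i=|z_i|$. On $\mathbb C^B$, consider the linear map
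$$\zeta\mapsto\Big(\sum_{i\in B}\varepsilon_i\|D_i\|_2\zeta_i,\ Q\zeta\Big).$$
Its columns are unit vectors, so its norm from ℓ_1 to ℓ_2 is 1. Its norm from ℓ_2 to ℓ_2 is at most $(1+\sum_{i\in B}\|D_i\|_2^2)^{1/2}$. Apply the Riesz–Thorin theorem with parameter $2/p$, and evaluate at $\zeta=z$. □

The next lemma combines the polytope representation of [2], applied to blocks of coordinates, with Maurey's sampling method [15] inside each block.

**Lemma 4** *Let $w\in\mathbb R^d$, $H\subset\{1,\dots,d\}$ and $\alpha>0$ satisfy*
$$\|w_H\|_1+(N+2k)^{1/p}\|w_{H^c}\|_q\le k\alpha.$$
*Put $W=\{i:|w_i|>\alpha\}$. There is a random vector $u$, taking finitely many values, such that $|W|+\|u\|_0\le k$ and*
$$\mathbb E\,Du=Dw_{W^c},\qquad \mathbb E\|Du-Dw_{W^c}\|_2^2\le k\alpha^2-\|w_{W^c}\|_2^2.$$

*Proof* Write $\nu_B=\nu(w_B)$. Partition $\operatorname{supp}(w)\setminus H$ into as few blocks as possible, subject to each block $B$ being a singleton or satisfying $\nu_B\le\alpha$. Any two blocks satisfy $\nu_B+\nu_{B'}>\alpha$, since otherwise they could be merged.

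By Lemma 3 and Hölder's inequality, any family of at most $2k$ blocks satisfies
$$\sum_B\nu_B\le(N+2k)^{1/p}\|w_{H^c}\|_q\le k\alpha.\tag{3}$$
If there were $2k$ distinct blocks, grouping them in pairs would contradict (3). Hence (3) applies to the whole partition. After adding the elements of $H\cap\operatorname{supp}(w)$ as singletons, we still have $\sum_B\nu_B\le k\alpha$.

Since $\nu_B\ge\|w_B\|_2$, each element of $W$ forms a singleton block. Discard these blocks. For the remaining ones, $\pi_B=\nu_B/\alpha$ lies in $(0,1]$, and $\sum_B\pi_B\le k-|W|$. The polytope defined by $0\le\pi_B\le1$ and this last inequality has only 0–1 vertices. So there are random variables $\xi_B\in\{0,1\}$ with $\mathbb E\xi_B=\pi_B$ and $\sum_B\xi_B\le k-|W|$.

Let $l_B=\sum_{i\in B}\|D_i\|_2|w_i|$. Independently of each other and of $\xi$, choose
$$u_B=\frac{l_B\operatorname{sgn}(w_i)}{\|D_i\|_2}e_i\quad\text{with probability }\frac{\|D_i\|_2|w_i|}{l_B},\qquad i\in B,\ D_i\ne0.$$
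If $l_B=0$, take $u_B=0$. Then $\mathbb E\,Du_B=Dw_B$ and $\|Du_B\|_2=l_B$. The vector $u=\sum_B\xi_Bu_B/\pi_B$ has the required sparsity and mean.

Given $\xi$, the mean of $Du$ is $Dw'$, where $w'=\sum_B\xi_Bw_B/\pi_B$. Since $D$ is a contraction and the blocks are disjoint,
$$\begin{aligned}\mathbb E\|Du-Dw_{W^c}\|_2^2&\le\mathbb E\|w'-w_{W^c}\|_2^2+\sum_B\frac{l_B^2-\|Dw_B\|_2^2}{\pi_B}\\&=\sum_B\frac{\|w_B\|_2^2+l_B^2-\|Dw_B\|_2^2}{\pi_B}-\|w_{W^c}\|_2^2.\end{aligned}$$
The last sum equals $\sum_B\nu_B^2/\pi_B=\alpha\sum_B\nu_B\le k\alpha^2$. □

**Lemma 5** *Suppose that $\delta_{ts}\le\delta$. Let $h\in\mathbb R^N$, $v=D^*h$ and $X=\|v_{\max(s)}\|_2$. For every partition $S\cup H\cup K$ of $\{1,\dots,d\}$ with $|S|=s$, where $H$ or $K$ may be empty,*
$$X\le\rho\frac{\|v_H\|_1}{\sqrt s}+\theta[v_K]+\tau\|Ah\|_2,\tag{4}$$
$$\|h\|_2^2\le X^2+X^{2-q}[v_{S^c}]^q.\tag{5}$$

*Proof* Assume $h\neq0$. Let $T$ index $s$ largest entries of $v$, and put $w=v_{T^c}$. Inequality (5) follows from $\|h\|_2=\|v\|_2$, $\|w\|_\infty\le X/\sqrt s$ and $\|w\|_q\le\|v_{S^c}\|_q$.

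Put $\mu=\|v_H\|_1+(N+2k)^{1/p}\|v_K\|_q$, and take any $\alpha>\mu/k$. There is a bijection $\phi:T^c\to S^c$ with $|v_i|\le|v_{\phi(i)}|$. Hence Lemma 4 applies to $w$ and the set $\phi^{-1}(H)$.

Let $z=v_{T\cup W}$, $Z=\|z\|_2\ge X$ and $g=Dz+Du$. Then $\mathbb Eg=h$, and
$$\mathbb E\|g\|_2^2\le\|h\|_2^2+k\alpha^2-\|w_{W^c}\|_2^2=Z^2+k\alpha^2.$$
For each outcome, $Dz$ and $g$ lie in a subspace spanned by at most $s+k$ frame vectors. The D-RIP on this subspace gives
$$\langle Dz,g\rangle\le\langle ADz,Ag\rangle+\delta\|Dz\|_2\|g\|_2.$$
Take expectations, and use $\langle Dz,h\rangle=Z^2$ and $\|Dz\|_2\le Z$. This yields
$$Z-\delta\sqrt{Z^2+k\alpha^2}\le\sqrt{1+\delta}\,\|Ah\|_2.$$
As a function of $Z$, the left side has derivative at least $1-\delta$ and vanishes at $\rho k\alpha/\sqrt s$. Therefore $X\le\rho k\alpha/\sqrt s+\tau\|Ah\|_2$. Letting $\alpha\downarrow\mu/k$ proves (4). □

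*Remark 6* For $K=\emptyset$, (4) is the usual robust null space inequality [7], which is implicit in [2, 17]. It implies (2) for $0<q\le1$ and $\rho<1$ by a standard argument (compare [9]). Indeed, for these $q$,
$$\|v_{T^c}\|_1/\sqrt s\le X^{1-q}[v_{T^c}]^q\le\max\{X,[v_{T^c}]\},$$
so $X\le\rho[v_{T^c}]+\tau\|Ah\|_2/(1-\rho)$. For $h=\hat x-x$, combine this with (5) and the cone constraint $[v_{T^c}]^q\le X^q+2[D^*x-(D^*x)_{\max(s)}]^q$.

We now construct the extremal matrices. Let $D=I$, $N\ge s+k+k/\delta$ and $S=\{1,\dots,s\}$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the vectors with zero sum supported on $S$ and on $S^c$, respectively. Put $\beta_2=k/(N-s-k)\in(0,\delta]$. For $\beta_1\ge-\delta$, define
$$a=\sqrt{\frac{1-\delta^2}{s}}\,(\mathbf 1_S+\rho\mathbf 1_{S^c}),\qquad\Pi=\sqrt{1+\beta_1}\,\Pi_1+\sqrt{1+\beta_2}\,\Pi_2.$$
Since $aa^*+\Pi^2$ has rank $N-1$, there is $A\in\mathbb R^{(N-1)\times N}$ with
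$$A^*A=aa^*+\Pi^2.\tag{6}$$

**Lemma 7** *For a suitable $\beta_1$, the matrix (6) satisfies $\delta_{ts}\le\delta$ in each of the following cases:*

*(a) $t(1-\delta^2)\ge2$, with $s$ arbitrary;*

*(b) $t=2$, $s=1$ and $\delta\le1/2$.*

*Moreover, if $t=2$, $s$ is arbitrary and $\beta_1=\beta_2$, then all $2s$-sparse $z$ satisfy*
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\rho)\|z\|_2^2.\tag{7}$$

*Proof* Let $z$ be $ts$-sparse, and put
$$y_1=\frac1{\sqrt s}\sum_{i\in S}z_i,\quad y_2=\frac1{\sqrt k}\sum_{i\notin S}z_i,\quad\Delta_1=\|z_S\|_2^2-y_1^2,\quad\Delta_2=y_2^2-\|z_{S^c}\|_2^2.$$
Then $\Delta_1\ge0$ and $\|z\|_2^2=y_1^2+y_2^2+\Delta_1-\Delta_2$. Using $(1+\beta_2)k/(N-s)=\beta_2$, we find
$$\|Az\|_2^2-\|z\|_2^2=F+\beta_1\Delta_1-\beta_2\Delta_2,\qquad F=\delta^2(y_2^2-y_1^2)+2\delta\sqrt{1-\delta^2}\,y_1y_2.$$
With $\omega=(1+\delta)/(1-\delta)$, this gives
$$(1+\delta)\|z\|_2^2-\|Az\|_2^2=\delta(1-\delta)(\sqrt\omega\,y_1-y_2)^2+(\delta-\beta_1)\Delta_1-(\delta-\beta_2)\Delta_2,\tag{8}$$
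$$\|Az\|_2^2-(1-\delta)\|z\|_2^2=\delta(1+\delta)(y_1/\sqrt\omega+y_2)^2+(\delta+\beta_1)\Delta_1-(\delta+\beta_2)\Delta_2.\tag{9}$$
For real $\gamma$, the vector $z'=\gamma z_S/\sqrt{t-1}+z_{S^c}$ is $ts$-sparse, so $(\sum_iz_i')^2\le ts\|z'\|_2^2$. Rearranging gives
$$\Delta_2\le\frac{\gamma^2}{t-1}\Delta_1+\frac{(\gamma y_1-y_2)^2}{t}.\tag{10}$$

In case (a), take $\beta_1=-\delta+(\delta+\beta_2)/((t-1)\omega)$. Insert (10) into (8) with $\gamma=\sqrt\omega$, and into (9) with $\gamma=-1/\sqrt\omega$. The squares have nonnegative coefficients, because $t(1-\delta)\ge1$, $t\ge2$ and $0<\beta_2\le\delta$. The coefficient of $\Delta_1$ in (9) becomes zero. In (8), it becomes
$$2\delta-\frac{(\delta+\beta_2)/\omega+(\delta-\beta_2)\omega}{t-1}\ge2\delta\Big(1-\frac{1+\delta^2}{(t-1)(1-\delta^2)}\Big)\ge0.$$

In case (b), $\Delta_1=0$. If $z$ has at most one nonzero entry outside $S$, then $\Delta_2=0$. Otherwise $y_1=0$ and $\Delta_2\le y_2^2/2$. In both situations (8) and (9) are nonnegative, since $\beta_2\le\delta\le1/2$.

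Finally, let $t=2$ and $\beta_1=\beta_2$. The lower bound in (7) follows from (9) and (10) with $\gamma=-1/\sqrt\omega$. For the upper bound, put $y_\pm=|y_2|\pm|y_1|$. Taking $\gamma=\pm1$ in (10) gives $\Delta_2-\Delta_1\le y_-^2/2$. Since $0<\beta_2\le\rho$,
$$(1+\rho)\|z\|_2^2-\|Az\|_2^2\ge\frac\rho2y_+^2-F\ge\frac\rho2\big(\delta y_+-\sqrt{1-\delta^2}\,y_-\big)^2\ge0.\qquad□$$

## 3 Main results

We first extend (2) beyond $q=1$, at the cost of one additional term.

**Theorem 8** *Let $D$ be a tight frame, $\delta_{ts}\le\delta$ and $1<q\le2$. Suppose that $\theta<\lambda<1$. Then every $x$ with $\|Ax-y\|_2\le\epsilon$ satisfies*
$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}}+\sqrt2\Big(\frac\theta\lambda\Big)^{1/(q-1)}\|x\|_2,$$
*where*
$$C_0=2\sqrt2\,\tau\Big(1+\frac{\lambda}{\theta(1-\lambda)}\Big),\qquad C_1=\frac{2\sqrt2}{1-\lambda}.$$

*Remark 9* Fix $t,\delta$ with $\rho<1$, and fix $0<c<\log(1/\rho)$ and $\lambda\in(\rho e^c,1)$. For large $N/s$, the theorem applies to all $1<q\le1+c/\log(N/s)$. The constants $C_0,C_1$ stay bounded, and the coefficient of $\|x\|_2$ is bounded by a fixed positive power of $s/N$.

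The following examples show that an additional term is necessary.

**Theorem 10** *Let $D=I$, $\epsilon=0$ and $N\ge s+k+k/\delta$, and assume (a) or (b) of Lemma 7. There is $A\in\mathbb R^{(N-1)\times N}$ with $\delta_{ts}\le\delta$ such that, for $x=\mathbf 1_S$ and every $1<q\le2$,*
$$\hat x=\frac{\mathbf 1_S+\rho^{p-1}\mathbf 1_{S^c}}{1+\Lambda_-},\qquad\frac{\|\hat x-x\|_2}{\|x\|_2}\ge\frac{\Lambda_-}{1+\Lambda_-}.\tag{11}$$
*For each $\eta\in(0,1)$, (11) also holds for a matrix with $\delta_{ts}\le\delta+\eta$ and at most $C\eta^{-2}ts\log(eN/(ts))$ rows, where $C$ is absolute.*

*For arbitrary $s$ and $N\ge5s$, there is a matrix with $\delta_{2s}<1/2$ for which (11) holds with $\rho$ replaced by $0.55$, including in $\Lambda_-$.*

Let $\mathcal E=\mathcal E(q,\delta,t,s,N)$ be the supremum of $\|\hat x-x\|_2/\|x\|_2$ for $y=Ax$ and $\epsilon=0$. The supremum runs over all tight frames of $\mathbb R^N$ of any size, all matrices with $\delta_{ts}\le\delta$, and all nonzero signals that are $s$-sparse with respect to the frame. A relative error of 1 is already achieved by returning zero, so we consider $\min\{1,\mathcal E\}$.

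**Theorem 11** *Let $\rho<1$ and $1<q\le2$.*

*(i) If $\Lambda_+\le p-1$, then $\mathcal E\le\sqrt{1+\rho^{-2}}\;\Lambda_+/(1+\Lambda_+)$.*

*(ii) There is $C$, depending only on $t$ and $\delta$, such that for $N/s\ge C$,*
$$\min\{1,\mathcal E\}\le\Big(1+\frac{C}{\sqrt{\log(N/s)}}\Big)\frac{\Lambda}{1+\Lambda}.$$

*(iii) If (a) or (b) of Lemma 7 holds and $N\ge s+k+k/\delta$, then*
$$\min\{1,\mathcal E\}\ge\Big(1-\frac sN\Big)\frac{\Lambda}{1+\Lambda}.$$

These bounds locate the critical exponent.

**Corollary 12** *Fix $t,\delta$ with $\rho<1$, and put $c_0=\log(1/\rho)$. Let $q=1+c/\log(N/s)$ with $c>0$ fixed, and let $N/s\to\infty$. If $c<c_0$, then, uniformly in $s$,*
$$\mathcal E\le(\rho+o(1))(N/s)^{1-c_0/c}\longrightarrow0.$$
*In cases (a) and (b) of Lemma 7, this is an asymptotic equality. In those cases, $\mathcal E\to\rho/(1+\rho)$ if $c=c_0$, and $\liminf\mathcal E\ge1$ if $c>c_0$.*

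*Remark 13* The two hypotheses considered in [13] give the following critical exponents for an error that vanishes uniformly in $s$.

| Hypothesis | Range proved in [13] | Critical exponent, to first order |
|---|---|---|
| $\delta_{2s}\le1/2$ | $q\le2/3$ | $1+0.549\ldots/\log(N/s)$ |
| $\delta_{2s}\le0.3317$ | $q\le1$ | $1+1.045\ldots/\log(N/s)$ |

More generally, under $\delta_{2s}\le\delta$, the choice $q=1+1/\log(N/s)$ has uniformly vanishing error if and only if $\delta<(1+e^2)^{-1/2}=0.3452\ldots$.

At order $2s$, the exact sharpness comes from $s=1$. For an individual $s\ge2$ and $\delta=1/2$, we do not determine the exact constant. Corollary 12 gives success for $c<\log\sqrt3=0.549\ldots$, and the last part of Theorem 10 gives failure for $c>\log(1/0.55)=0.597\ldots$. Under $\delta_{3s}\le1/2$, case (a) applies, and the constant is exactly $\log\sqrt6$ for every $s$.

A bias of the same form is present for every sufficiently undersampled matrix.

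**Theorem 14** *Let $D=I$ and $\epsilon=0$, and let $A\in\mathbb R^{n\times N}$ be arbitrary with $n\le N/2$. There is a nonzero $s$-sparse $x$ such that, for every $1<q\le2$,*
$$\frac{\|\hat x-x\|_2}{\|x\|_2}\ge\min\Big\{\frac1{10},\ \frac Ns\Big(\frac{s}{8n}\Big)^{p/2}\Big\}.$$

*Remark 15* For $n\ge Cs\log(eN/s)$, normalized Gaussian matrices satisfy $\delta_{2s}\le C'\sqrt{s\log(eN/s)/n}$ with high probability [7]. So no choice of matrix improves the resulting base $\rho$ in Theorem 11 by more than a factor of order $\sqrt{\log(eN/s)}$.

## 4 Proof of main results

Write $f=D^*x$, $\hat f=D^*\hat x$, $h=\hat x-x$, $v=\hat f-f$ and $X=\|v_{\max(s)}\|_2$. The segment from $\hat x$ to $x$ is feasible for (1). Differentiating the objective along it gives
$$\langle J(\hat f),f-\hat f\rangle\ge0.\tag{12}$$

### 4.1 Proof of Theorem 8

Let $S$ index $s$ largest entries of $f$, and put $\sigma=[f_{S^c}]$ and $b=[\hat f_{S^c}]$. Since $\|Ah\|_2\le2\epsilon$, inequality (4) with $H=\emptyset$ gives
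$$X\le\theta(b+\sigma)+2\tau\epsilon.\tag{13}$$
By (12) and the monotonicity of $J$,
$$\|\hat f_{S^c}\|_q^q\le\langle J(\hat f_{S^c}),f_{S^c}\rangle+\langle J(f_S),f_S-\hat f_S\rangle.$$
Apply Hölder's inequality and multiply by $s^{q/2-1}$. As $[f_S]\le\|x\|_2$ and $[v_S]\le X$, we obtain
$$b^q\le b^{q-1}\sigma+\|x\|_2^{q-1}X.$$
If $b>(\theta/\lambda)^{p-1}\|x\|_2$, this implies
$$b\le\sigma+\frac\lambda\theta X\le\sigma+\lambda(b+\sigma)+\frac{2\lambda\tau\epsilon}\theta.$$
Hence, in all cases,
$$b+\sigma\le(\theta/\lambda)^{p-1}\|x\|_2+\frac{2\sigma+2\lambda\tau\epsilon/\theta}{1-\lambda}.$$
By (13), both $X$ and $[v_{S^c}]$ are at most $b+\sigma+2\tau\epsilon$. Thus (5) gives $\|h\|_2\le\sqrt2(b+\sigma+2\tau\epsilon)$, and the theorem follows. □

### 4.2 Proof of Theorem 10

Take $A$ from Lemma 7, and let $x'$ be the vector displayed in (11). Both $x$ and $x'$ are constant on $S$ and on $S^c$, so $\Pi x'=\Pi x=0$. Also,
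$$\langle\mathbf 1_S+\rho\mathbf 1_{S^c},x'\rangle=\frac{s+(N-s)\rho^p}{1+\Lambda_-}=s.$$
Thus $\langle a,x'\rangle=\langle a,x\rangle$, and $Ax'=Ax$.

Since $(p-1)(q-1)=1$, the vector $J(x')$ is a multiple of $a$, which lies in the row space of $A$. By strict convexity, $x'$ is the unique minimizer. Its entries on $S$ give the error bound in (11).

To reduce the number of rows, we use [1, Lemma 5.1]. It implies that an $n\times N$ matrix $\Gamma$ with independent $\mathcal N(0,1/n)$ entries preserves squared norms on a given $j$-dimensional subspace up to factors $1\pm\eta/2$, except with probability at most $2(C/\eta)^je^{-c\eta^2n}$. Here $C,c>0$ are absolute.

Take a union bound over the $\binom N{ts}$ images under $\Pi$ of the coordinate subspaces of dimension $ts$. For $n$ of the stated order, some $\Gamma$ works for all of them. The matrix
$$A'=\begin{pmatrix}a^*\\ \Gamma\Pi\end{pmatrix}$$
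then has $\delta_{ts}\le\delta+\eta$. It satisfies $A'x'=A'x$ and has $a$ in its row space, so the minimizer is unchanged.

For the last assertion, use (7) with $\rho=0.55$, that is, with $\delta=0.55/\sqrt{1.3025}\in(0.48,0.482)$. The condition on $N$ holds because $N\ge5s$. The ratio of the two bounds in (7) is less than $1.55/0.518<3$, so a scalar multiple of $A$ has $\delta_{2s}<1/2$. Scaling does not change the minimizer. □

### 4.3 Proof of Theorem 11 and Corollary 12

Part (iii) follows from Theorem 10. For the upper bounds, normalize $\|x\|_2=1$ and choose $S\supset\operatorname{supp}(f)$ with $|S|=s$. Put $b=[v_{S^c}]$ and $\Phi=\Lambda_+/(1+\Lambda_+)$. In Steps 1 and 2, assume $\Lambda_+\le p-1$, which is equivalent to $\Phi\le1/q$.

*Step 1: the largest entries of the error.* Let $G=\{i\in S:\hat f_iv_i<0\}$ and $\zeta=\|v_G\|_2$. On $G$ we have $|f_i|=|\hat f_i|+|v_i|$. Hence $\zeta\le1$ and
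$$\sum_{i\in G}|\hat f_iv_i|=\sum_{i\in G}|f_iv_i|-\zeta^2\le\zeta(1-\zeta).$$
By (12) and Hölder's inequality with weights $q-1$, $1-q/2$ and $1-q/2$,
$$\|v_{S^c}\|_q^q\le\sum_{i\in G}|\hat f_iv_i|^{q-1}(v_i^2)^{1-q/2}\le(\zeta(1-\zeta))^{q-1}\zeta^{2-q}s^{1-q/2}.$$
Together with (4), this gives
$$b^q\le\psi(\zeta):=\zeta(1-\zeta)^{q-1},\qquad\zeta\le X\le\theta b.\tag{14}$$
It follows that $\zeta^q\le\theta^q\zeta(1-\zeta)^{q-1}$. Thus $\zeta\le\Lambda_+(1-\zeta)$, that is, $\zeta\le\Phi$.

The function $\psi$ increases on $[0,1/q]$, and $\psi(\Phi)=(\Phi/\theta)^q$. Therefore
$$b\le\Phi/\theta,\qquad X\le\Phi.\tag{15}$$
Since $\theta^{-q}\le\rho^{-2}$, inequality (5) proves (i).

*Step 2: the remaining entries.* Let $\eta\in(0,1)$, and suppose that
$$R:=\frac{\eta\Phi}{\rho^{p-1}}=\frac{\eta\rho(N+2k)}{s(1+\Lambda_+)}>1.$$
Split $S^c$ into $H=\{i\notin S:|v_i|>\eta\Phi/\sqrt s\}$ and the remainder $K$. Put $b_1=\|v_H\|_1/\sqrt s$ and $b_0=[v_K]$. Then $[v_H]^q\ge(\eta\Phi)^{q-1}b_1=\rho R^{q-1}b_1$. By (14) and (4),
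$$\rho R^{q-1}b_1+b_0^q\le b^q\le X\le\rho b_1+\theta b_0.$$
Young's inequality gives $\theta b_0-b_0^q\le\theta^p/p\le(q-1)\Lambda_+$. Since $R^{q-1}-1\ge(q-1)\log R$, we conclude that
$$b_1\le\frac{\Lambda_+}{\rho\log R}.$$

The $s$ largest entries of $v_{S\cup H}$ have squared norm at most $X^2$. Its other entries have modulus at most $X/\sqrt s$ and ℓ_1-norm at most $\|v_H\|_1$. Hence $\|v_{S\cup H}\|_2^2\le X^2+Xb_1$. Also, $\|v_K\|_2^2\le(\eta\Phi)^{2-q}b^q$. Using (15), we obtain
$$\|h\|_2^2\le\Phi^2\Big(1+\frac{1+\Lambda_+}{\rho\log R}+\frac{\eta^{2-q}}{\rho^2}\Big).\tag{16}$$

*Step 3: choice of parameters.* Put $L=\log(N/s)$. If $\Lambda>\sqrt L$, then $1\le(1+L^{-1/2})\Lambda/(1+\Lambda)$, so (ii) holds.

Suppose that $\Lambda\le\sqrt L$. Then $p\log(1/\rho)=L-\log\Lambda\ge L/2$. Choose $\eta=e^{-L/2}$. Once $L$ is large in terms of $t$ and $\delta$, we have
$$\Lambda_+\le2\sqrt L\le p-1,\qquad q\le3/2,\qquad\log R\ge L/3.$$
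So (16) gives $\|h\|_2\le(1+O(L^{-1/2}))\Phi$. Finally, $\Phi\le(1+2k/N)\Lambda/(1+\Lambda)$ and $k/N=(t-1)e^{-L}$. This proves (ii).

For Corollary 12, $q=1+c/L$ gives $p=1+L/c$, and hence $\Lambda=\rho(N/s)^{1-c_0/c}$. All assertions follow from (ii) and (iii). □

### 4.4 Proof of Theorem 14

We begin with the trace argument familiar from lower bounds for widths [8]. Let $P$ be the orthogonal projection onto the row space of $A$. A vector with $s$ independent random signs on a uniformly random support satisfies $\mathbb E\|Px\|_2^2\le sn/N$. Fix such a vector $x$ with $\|Px\|_2^2\le sn/N$, and call its support $S$.

Suppose that $r=\|\hat x-x\|_2/\sqrt s\le1/10$. By optimality, $g=J(\hat x)$ lies in the row space of $A$. Therefore
$$\langle g,x\rangle=\langle g,\hat x\rangle=\|\hat x\|_q^q=\|g\|_p^p\le s.$$
In particular, $\|g_S\|_2^2\le s\le sN/(2n)$.

On the other hand, $\|\hat x_S\|_q\ge(1-r)s^{1/q}$, so $0.81s\le\langle g,Px\rangle\le\|g\|_2\sqrt{sn/N}$. Consequently,
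$$\|g_{S^c}\|_2^2\ge\Big(0.81^2-\frac12\Big)\frac{sN}n\ge\frac{sN}{8n}.$$
Using $\langle g,x-\hat x\rangle=0$ once more, we get
$$sr\ge\langle g_S,x-\hat x_S\rangle=\|g_{S^c}\|_p^p\ge N^{1-p/2}\|g_{S^c}\|_2^p\ge N\Big(\frac s{8n}\Big)^{p/2}.\qquad□$$

## 5 Conclusion

Under $\delta_{2s}\le1/2$, exact recovery holds for $0<q\le1$. Recovery with vanishing relative error continues for $q=1+c/\log(N/s)$ with $c<\log\sqrt3$, and no larger constant works for all $s$. When $t(1-\delta^2)\ge2$, the truncated worst error under $\delta_{ts}\le\delta$ is asymptotic to $\Lambda/(1+\Lambda)$ for every $s$ and every $1<q\le2$. In these results an orthonormal basis is asymptotically the worst tight frame. We leave open the exact constant for an individual sparsity when $t(1-\delta^2)<2$, apart from case (b) of Lemma 7.
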